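# OPTIMAL CONTRACTION BOUNDS ON THE LEAST COST INFLUENCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that spread a behavior to a fraction $\alpha$ of a weighted directed network on $n$ vertices. A known dual bound contracts each strongly connected component to a single vertex. We ask which partition of the vertices is the best one to contract. For $\alpha=1$, we prove a min-max theorem and find the best partition with $n$ minimum cuts. Still for $\alpha=1$, replacing each class by a complete digraph gives stronger bounds. The best of these is NP-hard to compute, yet a matroid relaxation, solvable in polynomial time, dominates all of them. This relaxation is exact on undirected chordal graphs with a common threshold and a common weight, which yields a linear-time algorithm for that case. When $\alpha<1$ is part of the input, the best knapsack-type contraction bound is NP-hard to approximate within $n^{1/3-\varepsilon}$. Nevertheless, for each fixed $\varepsilon>0$, we compute in polynomial time a valid dual bound that is at least $1-\varepsilon$ times as large.

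**Keywords:** combinatorial optimization, dual bounds, diffusion of information, submodular functions.

## 1 INTRODUCTION

People often adopt a behavior once enough of their contacts have done so. The threshold model of Granovetter (1978) describes this process, and Kempe et al. (2003) turned the choice of the first adopters into an optimization problem. Chen (2009) showed that its minimization version, TARGET SET SELECTION, is hard to approximate.

In the LEAST COST INFLUENCE PROBLEM (LCIP), individuals can receive partial incentives. Cordasco et al. (2015) solved its unweighted version on trees and complete graphs. Ehard & Rautenbach (2019) proved that version NP-hard on chordal graphs, and polynomial on graphs of bounded treewidth and on interval graphs with bounded thresholds. Günneç et al. (2020a,b), Fischetti et al. (2018) and Chen et al. (2022) developed formulations and valid inequalities for exact methods.

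Less is known about combinatorial dual bounds. Melo et al. (2023) contract each strongly connected component, give it the smallest threshold of its vertices, and solve the resulting acyclic instance. On a strongly connected network this yields only the smallest threshold, so they branch on strong bridges and strong articulation points to create more components. For partial adoption they use the smallest threshold and leave efficient improvements open. Como et al. (2026) give a related bound for full adoption, based on the source components and the maximum weight of an acyclic subgraph.

The formula of Melo et al. remains a valid bound for every partition of the vertices, even when the contracted graph has cycles. This raises the question studied here: *which partition is best, and can its bound be obtained without branching?* To the best of our knowledge, it has not been considered before.

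### 1.1 Contributions

We assume integer weights and thresholds, and answer the question in three settings.

1. **Contraction, $\alpha=1$.** The best partition is found with $n$ minimum cuts (Theorem 1). On a family of instances, its bound is tight at the root, while the component bound and the cycle formulation need $2^{\Omega(n)}$ nodes under every rule that branches on binary variables (Theorem 7).

2. **Contraction, $\alpha<1$.** Each partition gives a knapsack bound, and the best one is hard to approximate (Theorem 2). For each fixed $\varepsilon>0$, a polynomial-time dual bound is at least $1-\varepsilon$ times every one of them (Theorem 3).

3. **Completion, $\alpha=1$.** Contraction charges only the first vertex activated in a class. Charging the later vertices too makes the best partition NP-hard to find (Theorem 4), but one polynomial-time relaxation dominates all partitions (Theorem 5). It is exact on undirected chordal graphs with a common threshold and a common weight (Theorem 6).

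The hardness and algorithmic results are compatible because the computed bounds may exceed the value of every partition.

Our tools have known origins. Algorithm 1 is the greedy method for intersecting supermodular functions (Frank & Tardos, 1988). For equal thresholds, Theorem 1 is a connectivity augmentation formula of the kind studied by Frank (1992). Theorem 3 uses partial enumeration, as Sahni (1975) did for the knapsack problem.

The closest precedent for Theorem 5 is the polynomial method of Hambardzumyan et al. (2020) for bond bootstrap percolation, which treats unweighted undirected graphs with one threshold. The underlying rank argument goes back to Kalai (1985), and our symmetric polynomials appear in the key distribution scheme of Blom (1985). What we add to this method is a relaxation for arbitrary directions, weights and thresholds that dominates all partitions at once.

Section 2 defines the problem, and Section 3 recalls its formulation. Section 4 treats contraction, and Section 5 treats completion. Section 6 compares the new bounds with branching, and Section 7 concludes.

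## 2 PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs. Opposite arcs are allowed, but loops and parallel arcs are not. Each arc has a positive integer weight $d_{uv}$, and each vertex has a positive integer threshold $t_v$. We set $d_{uv}=0$ for missing arcs.

Given incentives $\mathbf y\in\mathbb N_0^V$, an *activation sequence* is a sequence $v_1,\dots,v_k$ of distinct vertices such that
$$y_{v_j}+\sum_{i<j}d_{v_iv_j}\ge t_{v_j}\qquad\text{for all } j.$$
A vertex is *activated* if it occurs in such a sequence. All activated vertices can be listed in a single activation sequence.

**Problem 1 (LCIP).** *Given $G$, $\mathbf d$, $\mathbf t$ and $\alpha\in(0,1]$, find incentives of minimum sum that activate at least $\kappa=\lceil\alpha n\rceil$ vertices.*

We denote the optimum by $\mathrm{OPT}$. We write $c^+=\max\{c,0\}$, and $w(X)=\sum_{i\in X}w_i$ for a vector $\mathbf w$. Let $\delta^-(v)$ be the set of arcs with head $v$, and $E[S]$ the set of arcs with both ends in $S$. For nonempty $S\subseteq V$, let $\rho(S)$ be the total weight of the arcs entering $S$, and define
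$$\tau(S)=\min_{v\in S}t_v,\qquad p(S)=\tau(S)-\rho(S).$$

**Lemma 1.** *If $\mathbf y$ activates a vertex of $S$, then $y_v\ge p(S)$ for some $v\in S$.*

*Proof.* The first vertex of $S$ in an activation sequence has threshold at least $\tau(S)$. It receives influence only through arcs entering $S$. □

## 3 INTEGER LINEAR PROGRAMMING FORMULATION

For $\alpha=1$, the formulation used by Melo et al. (2023) minimizes $y(V)$ over $\mathbf y\in\mathbb N_0^V$ and $\mathbf z\in\{0,1\}^E$, subject to
$$y_v+\sum_{(u,v)\in E}d_{uv}z_{uv}\ge t_v\qquad\forall v\in V,\tag{1}$$
$$z(Z)\le|Z|-1\qquad\forall\text{ directed cycles } Z\subseteq E.\tag{2}$$

We compare our bounds with a strengthening of its LP-relaxation, which we call the *hull relaxation*. It imposes two conditions:

- $\mathbf z$ is a convex combination of incidence vectors of acyclic arc sets.
- For each $v$, the vector $(y_v,(z_e)_{e\in\delta^-(v)})$ is a convex combination of integer solutions of constraint (1) for $v$.

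It therefore includes every inequality that follows from acyclicity alone or from a single vertex alone.

## 4 LOWER BOUND ALGORITHM

Assume $\alpha=1$ until Section 4.1.

**Definition 1 (Contraction Bound).** *For a partition $\pi$ of $V$, let $B(\pi)=\sum_{C\in\pi}p(C)^+$. Let $B^*$ be the maximum of $B(\pi)$ over all partitions.*

By Lemma 1, $B^*\le\mathrm{OPT}$. The bound of Melo et al., which we denote by $L(G)$, is $B(\pi)$ for the partition into strongly connected components. Their choice of the *minimum* threshold for a contracted vertex has a useful consequence.

**Lemma 2.** *If $S\cap T\ne\emptyset$, then $p(S)+p(T)\le p(S\cap T)+p(S\cup T)$.*

*Proof.* We have $\tau(S\cup T)=\min\{\tau(S),\tau(T)\}$ and $\tau(S\cap T)\ge\max\{\tau(S),\tau(T)\}$. The cut function $\rho$ is submodular. □

**Algorithm 1: Best Contraction**

**Input:** $G$, weights $\mathbf d$ and thresholds $\mathbf t$. **Output:** a partition $\pi$ and a vector $\mathbf y$.

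1. Sort the vertices so that $t_{v_1}\ge\dots\ge t_{v_n}$, and set $\mathbf y\leftarrow\mathbf 0$.
2. For $i=1,\dots,n$:
   - find $S_i$ minimizing $y(S)+\rho(S)$ subject to $v_i\in S\subseteq\{v_1,\dots,v_i\}$;
   - set $y_{v_i}\leftarrow(t_{v_i}-y(S_i)-\rho(S_i))^+$.
3. Take the sets $S_i$ with $y_{v_i}>0$, and merge intersecting sets until they are disjoint.
4. Add the remaining vertices as singletons to obtain $\pi$.

**Theorem 1.** *For $\alpha=1$,*
$$B^*=\min\{y(V):\ \mathbf y\in\mathbb R_{\ge0}^V,\ \ y(S)\ge p(S)\text{ for all nonempty }S\subseteq V\}.\tag{3}$$
*Algorithm 1 finds an optimal partition and an integer optimal vector. It uses $n$ minimum cut computations in networks with at most $n+1$ vertices and $m+n$ arcs.*

*Proof.* Every vector feasible in (3) satisfies $y(V)\ge B(\pi)$ for every $\pi$. It suffices to show that the output is feasible and attains equality.

Let $S$ be nonempty, and let $v_i$ be its vertex of largest index. Then $\tau(S)=t_{v_i}$. Iteration $i$ ensures $y(S)\ge p(S)$, and later iterations do not change $y(S)$. Hence $\mathbf y$ is feasible.

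Call $S$ *tight* if $y(S)=p(S)$. If $y_{v_i}>0$, then $S_i$ is tight. For intersecting tight sets $S$ and $T$, feasibility and Lemma 2 give
$$y(S\cup T)=y(S)+y(T)-y(S\cap T)\le p(S)+p(T)-p(S\cap T)\le p(S\cup T),$$
so $S\cup T$ is tight. Step 3 therefore produces disjoint tight sets that cover the support of $\mathbf y$. Thus $y(V)\le B(\pi)$, as required.

To find $S_i$, merge $v_{i+1},\dots,v_n$ with a new source $s$. Add an arc $(s,v_j)$ of capacity $y_{v_j}$ for each $j<i$. An $s$–$v_i$ cut with sink side $S$ then has capacity $y(S)+\rho(S)$. □

Deleting a set $F$ of arcs raises $\mathrm{OPT}$ by at most $d(F)$, while it can raise $L$ by much more. Hence $L(G-F)-d(F)$ is a lower bound for every $F$. Algorithm 1 selects the best of these $2^m$ deletions.

**Corollary 1.** *For $\alpha=1$, we have $B^*=\max_{F\subseteq E}\,\bigl(L(G-F)-d(F)\bigr)$.*

*Proof.* Let $\pi$ consist of the strongly connected components of $G-F$. Each arc of $F$ enters at most one class, so $B(\pi)\ge L(G-F)-d(F)$.

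Conversely, take an optimal partition. Let $F$ consist of the arcs entering its classes $C$ with $p(C)>0$. In $G-F$, each such class contains a strongly connected component with no entering arc. That component contributes at least $\tau(C)$ to $L(G-F)$. Therefore $L(G-F)-d(F)\ge B^*$. □

### 4.1 The case of $\alpha<1$

The classes that contain activated vertices have total size at least $\kappa$. By Lemma 1, every partition gives the lower bound
$$K(\pi)=\min\Bigl\{\sum_{C\in J}p(C)^+:\ J\subseteq\pi,\ \sum_{C\in J}|C|\ge\kappa\Bigr\}.$$

This is a knapsack problem with sizes at most $n$, so dynamic programming solves it in polynomial time. It relaxes the weighted problem that Melo et al. define on the contracted graph, because it also counts influence from inactive classes. For $\kappa=n$ it equals $B(\pi)$. For $\pi=\{V\}$ it equals $\tau(V)$, the bound that their algorithm returns when $\alpha<1$.

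Let $K^*=\max_\pi K(\pi)$. Theorem 1 does not extend to this quantity.

**Theorem 2.** *Let $\alpha$ be part of the input. For every $\varepsilon>0$, it is NP-hard to approximate $K^*$ within a factor $n^{1/3-\varepsilon}$, even if all weights and thresholds equal 1.*

*Proof.* Let $H$ be an undirected graph with $\nu$ vertices and $\mu\ge1$ edges. Create a vertex for each edge of $H$. For each $u\in V(H)$, create a directed cycle $Z_u$ on $\mu+1$ new vertices. Whenever $e$ is incident with $u$, add an arc from $e$ to one vertex of $Z_u$. Then $n=\nu(\mu+1)+\mu\le\nu^3$. Set $\kappa=n-\mu$.

Call a class *closed* if no arc enters it. Then $p(C)^+$ is 1 for closed classes and 0 for the others. A closed class that meets $Z_u$ contains $Z_u$ and all edges incident with $u$.

A closed class that meets a cycle has more than $\mu$ vertices, so it belongs to every feasible $J$. The other closed classes have at most $\mu$ vertices in total, so they can all be omitted. Hence $K(\pi)$ counts the closed classes that meet a cycle.

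Choosing one cycle from each of these classes gives an independent set of $H$. Conversely, an independent set gives disjoint closed classes, each formed by a cycle $Z_u$ and the edges incident with $u$. Thus $K^*$ is the independence number of $H$. This number is NP-hard to approximate within $\nu^{1-3\varepsilon}$ (Zuckerman, 2007). □

A dual bound, however, does not have to come from a partition.

**Theorem 3.** *For every fixed integer $q\ge1$ and arbitrary $\alpha$, one can compute in polynomial time a number $R_q$ such that*
$$\frac{q}{q+1}\,K^*\le R_q\le\mathrm{OPT}.$$

*Proof.* If $\kappa<q$, compute $\mathrm{OPT}$ by trying all sequences of $\kappa$ vertices. Assume from now on that $\kappa\ge q$.

*Construction.* Let $W$ be a set of $q$ vertices and $\theta\ge0$ an integer. Let $U(W,\theta)$ be the set activated when each $v\in W$ receives $t_v$ and every other vertex receives $\theta$. This set grows with $\theta$. Call $\theta$ *critical* if it is the smallest nonnegative integer that gives its set $U(W,\theta)$. Each $W$ has at most $n$ critical values, and binary search finds them.

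For each $W$ and each critical $\theta$, minimize $y(V)$ over $\mathbf x\in[0,1]^V$ and $\mathbf y\ge\mathbf 0$, subject to
$$y(S)\ge p(S)\,x_v\qquad\forall\,v\in S\subseteq V,\tag{4}$$
$$x(V)\ge\kappa,\qquad x_v=1\text{ and }y_v\ge\theta\quad\forall v\in W,\qquad x_v=0\quad\forall v\notin U(W,\theta).\tag{5}$$
Let $R_q$ be the smallest optimum among the feasible programs.

*Running time.* To separate (4), fix $v$ and a threshold value $\sigma\le t_v$. Minimize $y(S)+x_v\rho(S)$ over the sets $S$ with $v\in S\subseteq\{u:t_u\ge\sigma\}$, which is a minimum cut problem. A value below $\sigma x_v$ gives a violated inequality, and every violation is detected when $\sigma=\tau(S)$. The ellipsoid method therefore solves each of the $O(n^{q+1})$ programs in polynomial time (Grötschel et al., 1988).

*Validity.* Let $\mathbf y^*$ be optimal, with activated set $A$. Let $W$ consist of $q$ vertices of $A$ with the largest incentives, and let $\theta^*$ be the smallest incentive in $W$. Every vertex of $A\setminus W$ receives at most $\theta^*$, so $A\subseteq U(W,\theta^*)$. Take the critical $\theta\le\theta^*$ that gives the same set. By Lemma 1, the incidence vector of $A$ and the vector $\mathbf y^*$ satisfy (4)–(5). Thus $R_q\le\mathrm{OPT}$.

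*Comparison with a partition.* Let $(\mathbf x,\mathbf y)$ satisfy (4)–(5) for some $(W,\theta)$, and let $\pi$ be any partition. Put $\xi_C=\max_{v\in C}x_v$. Then
$$\sum_{C\in\pi}|C|\,\xi_C\ge\kappa,\qquad\sum_{C\in\pi}p(C)^+\xi_C\le y(V).$$

Classes that meet $W$ have $\xi_C=1$, and classes that miss $U(W,\theta)$ have $\xi_C=0$. Every other class satisfies $p(C)^+\le\theta$, by Lemma 1 applied to the incentives that define $U(W,\theta)$.

Reoptimize the coordinates of these other classes in $[0,1]$, minimizing the second sum subject to the first inequality. A basic optimal solution has at most one fractional coordinate. Rounding it up gives $K(\pi)\le y(V)+\theta$. Since $y(V)\ge q\theta$ by (5), we obtain $K(\pi)\le(1+1/q)\,y(V)$. □

## 5 A MATROID LOWER BOUND

We return to $\alpha=1$. If the arcs inside a class are light compared with its thresholds, then its second and later vertices also need incentives. To account for them, we replace the class by a complete digraph.

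**Definition 2 (Completion Bound).** *Let $C=\{v_1,\dots,v_c\}$ with $t_{v_1}\le\dots\le t_{v_c}$. Let $D(C)$ be the largest weight in $E[C]$, or 1 if $E[C]=\emptyset$. Define*
$$Q(C)=\sum_{j=1}^{c}\bigl(t_{v_j}-(j-1)D(C)\bigr)^+,\qquad \widehat B(\pi)=\sum_{C\in\pi}\bigl(Q(C)-\rho(C)\bigr)^+.$$

The first term of $Q(C)$ is $\tau(C)$, so $\widehat B(\pi)\ge B(\pi)$. With unit weights and a common threshold $k$, a class of size at least $k$ has $Q(C)=k(k+1)/2$, whereas $\tau(C)=k$. Theorem 5 will show that $\widehat B(\pi)$ is a valid bound.

**Theorem 4.** *Computing $\max_\pi\widehat B(\pi)$ is NP-hard, even with unit weights.*

*Proof.* Take an undirected graph $H$ on $n$ vertices. Replace each edge by two opposite arcs of weight 1, and set $t_v=\deg_H(v)+n$. If $C$ spans $e(C)$ edges and $\bar e(C)$ non-edges of $H$, then
$$Q(C)-\rho(C)=n|C|-\binom{|C|}{2}+2e(C)=n|C|+e(C)-\bar e(C)>0.$$
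Hence $n^2+|E(H)|-\widehat B(\pi)$ is the number of edges between classes plus the number of non-edges inside classes. Minimizing this number is correlation clustering, which is NP-hard (Bansal et al., 2004). □

We now construct one relaxation that dominates every completion bound. Identify $V$ with $\{1,\dots,n\}$, and let $C^{(2)}$ be the set of ordered pairs of distinct vertices of $C$.

For $\mathbf k\in\mathbb N_0^V$, consider the vector space of tuples $P=(P_v)_{v\in V}$, where $P_v$ is a real polynomial of degree less than $k_v$. When $k_v=0$, this means $P_v=0$. Associate with each $(u,v)\in V^{(2)}$ the linear form
$$\lambda_{uv}(P)=P_v(u)-P_u(v).$$
For $F\subseteq V^{(2)}$, let $r_{\mathbf k}(F)$ be the rank of $\{\lambda_e:e\in F\}$, and let $F_v$ be the set of pairs in $F$ with head $v$.

**Lemma 3.**

*(a) If $F$ is acyclic, then $r_{\mathbf k}(F)\ge\sum_v\min\{k_v,|F_v|\}$.*

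*(b) If $C=\{v_1,\dots,v_c\}$ and $k_{v_1}\le\dots\le k_{v_c}$, then $r_{\mathbf k}(C^{(2)})=\sum_j\min\{k_{v_j},j-1\}$.*

*Proof.* (a) Keep $\min\{k_v,|F_v|\}$ pairs with head $v$, for each $v$. Suppose that their forms satisfy a nontrivial linear relation. Among the pairs with a nonzero coefficient, choose $(u,v)$ with $v$ last in a topological order of $F$. No pair with a nonzero coefficient has tail $v$.

Set $P_w=0$ for $w\ne v$. By interpolation, choose $P_v$ equal to 1 at $u$ and to 0 at the tails of the other kept pairs with head $v$. Evaluating the relation at $P$ shows that the coefficient of $(u,v)$ is zero, a contradiction.

(b) The lower bound follows from (a), applied to the pairs $(v_i,v_j)$ with $i<j$. For the upper bound, restrict the tuples to $C$. We show that the common kernel of the forms has dimension at least $\sum_j(k_{v_j}-j+1)^+$.

Fix $j$ with $k_{v_j}\ge j$, and let $N_j(X)=\prod_{i<j}(X-v_i)$. For a polynomial $h$ of degree at most $k_{v_j}-j$, define
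$$\Phi(X,Y)=N_j(X)N_j(Y)\bigl(h(X)+h(Y)\bigr),\qquad P_{v_i}(X)=\Phi(X,v_i).$$
For $i<j$ we have $P_{v_i}=0$. For $i\ge j$ we have $\deg P_{v_i}\le k_{v_j}-1<k_{v_i}$. So $P$ belongs to the space, and it lies in the kernel because $\Phi$ is symmetric.

Moreover, $P_{v_j}(X)=N_j(v_j)N_j(X)(h(X)+h(v_j))$ is the zero polynomial only when $h=0$. We thus obtain a subspace of dimension $k_{v_j}-j+1$ whose nonzero tuples have their first nonzero component in position $j$. The subspaces for different $j$ form a direct sum. Subtracting its dimension from $\sum_jk_{v_j}$ proves (b). □

To handle weights, we split each threshold into layers. For an integer $D\ge1$, put
$$k^i_v=\min\Bigl\{n,\Bigl\lfloor\frac{t_v+i}{D}\Bigr\rfloor\Bigr\}\quad(0\le i<D),\qquad r_D=\sum_{i=0}^{D-1}r_{\mathbf k^i}.$$
As a sum of matroid rank functions, $r_D$ is monotone and submodular.

The $D$ numbers $\lfloor(t_v+i)/D\rfloor$ sum to $t_v$ and differ by at most one. Hence $\sum_i\min\{k_v^i,a\}=\min\{t_v,aD\}$ for every integer $0\le a\le n$. Also, sorting the vertices by threshold sorts every $\mathbf k^i$. Summing Lemma 3 over the layers gives
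$$r_D(F)\ge\sum_v\min\{t_v,D|F_v|\}\qquad\text{if $F$ is acyclic},\tag{6}$$
$$r_D(C^{(2)})=\sum_j\min\{t_{v_j},(j-1)D\}\qquad\text{if }t_{v_1}\le\dots\le t_{v_c}.\tag{7}$$

Let the variable $f_e$ represent the influence actually used on arc $e$, and let $E_D=\{e\in E:d_e\le D\}$. Define $R$ as the minimum of $t(V)-f(E)$ subject to
$$0\le f_e\le d_e\quad\forall e\in E,\qquad f(\delta^-(v))\le t_v\quad\forall v\in V,\tag{8}$$
$$f(F)\le r_D(F)\qquad\text{for every arc weight $D$ of $G$ and every }F\subseteq E_D.\tag{9}$$

**Theorem 5.** *For $\alpha=1$, the number $R$ can be computed in polynomial time, and*
$$L(G)\le B^*\le\max_\pi\widehat B(\pi)\le R\le\mathrm{OPT}.$$

*Proof.* The first two inequalities follow from the definitions.

*Validity.* Take optimal incentives $\mathbf y$ and an activation sequence containing all vertices. Call an arc *forward* if its tail precedes its head. Choose $\mathbf 0\le\mathbf f\le\mathbf d$, supported on forward arcs, so that $f(\delta^-(v))$ is the smaller of $t_v$ and the total forward weight entering $v$. Then (8) holds and $t_v-f(\delta^-(v))\le y_v$.

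Let $F\subseteq E_D$, and let $F'$ be its set of forward arcs, which is acyclic. By (6),
$$f(F)=\sum_vf(F'_v)\le\sum_v\min\{t_v,D|F'_v|\}\le r_D(F')\le r_D(F).$$
Thus $\mathbf f$ is feasible, and $R\le y(V)=\mathrm{OPT}$.

*Comparison with a partition.* Let $\mathbf f$ be feasible, and let $C$ be a class. We claim that $f(E[C])\le t(C)-Q(C)$. This is clear if $E[C]=\emptyset$. Otherwise, take $D=D(C)$ and use (9) and (7):
$$f(E[C])\le r_D(E[C])\le r_D(C^{(2)})=t(C)-Q(C).$$
The arcs entering $C$ carry at most $\rho(C)$. Together with (8), this gives
$$\sum_{v\in C}\bigl(t_v-f(\delta^-(v))\bigr)\ge\bigl(Q(C)-\rho(C)\bigr)^+.$$
Summing over the classes yields $R\ge\widehat B(\pi)$.

*Running time.* As $i$ runs from 0 to $D-1$, each $k_v^i$ changes at most once. So there are at most $n+1$ distinct layers, and their multiplicities follow from the remainders of the thresholds modulo $D$. In the monomial basis, each $r_{\mathbf k^i}(F)$ is the rank of an integer matrix with at most $n^2$ rows and columns, whose entries have $O(n\log n)$ bits. Hence $r_D$ can be evaluated in polynomial time, even for weights given in binary.

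Separating (9) amounts to minimizing the submodular function $r_D(F)-f(F)$ over $F\subseteq E_D$, for at most $m$ values of $D$. Submodular minimization takes polynomial time, and polynomial separation implies polynomial optimization (Grötschel et al., 1988). □

When the weights are symmetric, the identity $\lambda_{uv}=-\lambda_{vu}$ and (9) imply $f_{uv}+f_{vu}\le d_{uv}$. Hence $R\ge t(V)-d(E)/2$. Since also $R\ge L(G)$, the relaxation dominates the basic bound of Como et al. (2026, Corollary 4.3) on undirected networks with integer data.

The relaxation also identifies a tractable case of the LCIP.

**Theorem 6.** *Let $\alpha=1$, and let $G$ arise from an undirected graph by replacing each edge with two opposite arcs of the same weight $D$. Suppose there is an order $v_1,\dots,v_n$ in which the set $\Gamma_j$ of earlier neighbors of each $v_j$ is a clique with all thresholds at most $t_{v_j}$. Then*
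$$R=\mathrm{OPT}=\sum_{j=1}^n\bigl(t_{v_j}-D|\Gamma_j|\bigr)^+.$$
*In particular, full adoption on undirected chordal graphs with a common weight and a common threshold can be solved with a linear number of arithmetic operations.*

*Proof.* Activating the vertices in the given order costs the displayed sum. It remains to show that $R$ is at least this sum.

Let $A_j=E[\{v_1,\dots,v_j\}]$ and $M_j=(\Gamma_j\cup\{v_j\})^{(2)}$. Then $A_j=A_{j-1}\cup M_j$ and $A_{j-1}\cap M_j=\Gamma_j^{(2)}$. The vertex $v_j$ has the largest threshold in $\Gamma_j\cup\{v_j\}$, so submodularity and (7) give
$$r_D(A_j)-r_D(A_{j-1})\le r_D(M_j)-r_D(\Gamma_j^{(2)})=\min\{t_{v_j},D|\Gamma_j|\}.$$
Every feasible $\mathbf f$ therefore satisfies $f(E)\le r_D(E)\le\sum_j\min\{t_{v_j},D|\Gamma_j|\}$, which proves the formula.

For a chordal graph with a common threshold, the reverse of a perfect elimination order is suitable. Such an order can be found in linear time (Rose et al., 1976). □

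The common threshold need not be bounded. With arbitrary thresholds, the problem on chordal graphs is NP-hard (Ehard & Rautenbach, 2019).

For example, take $g$ disjoint cliques of size $2k+1$ and join consecutive cliques by one edge. Use unit weights and threshold $k$. Theorem 6 gives
$$R=\mathrm{OPT}=g\left(\frac{k(k+1)}2-1\right)+1.$$
The component bound is only $k$, and the hull relaxation has value zero. Indeed, $\mathbf z=\frac12\mathbf 1$ is the average of the forward arcs of an order and of its reverse. At each vertex, it is also the average of two complementary sets of at least $k$ entering arcs.

## 6 COMPARISON WITH BRANCHING

Branching creates components, so one might expect it to recover $B^*$ quickly. We show that this can take exponentially many nodes.

Let $\alpha=1$. A *component tree* is a finished branch-and-bound tree for (1)–(2) in which each inner node fixes one variable $z_e$ to 0 in one child and to 1 in the other. A leaf may be closed only if it contains no integer solution, or if one of the following bounds exceeds $\mathrm{OPT}-1$:

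- the hull relaxation with the variables fixed at that leaf;
- $L(G')$, where $G'$ omits the arcs fixed to zero.

This covers the relaxations and the branching rule of Melo et al. (2023), even when an optimal solution is known in advance. Their vertex variables all equal 1 when $\alpha=1$ and play no role.

**Theorem 7.** *For every $g\ge1$, there is an instance with $\alpha=1$, $n=3g+2$, and weights and thresholds in $\{1,2\}$, such that $B^*=\mathrm{OPT}=g+1$ and every component tree has at least $2^{g/2}$ leaves.*

*Proof.* Take vertices $s$ and $h$ of threshold 1, and triples $T_i=\{a_i,b_i,c_i\}$ of threshold 2 for $1\le i\le g$. Each triple spans all six arcs, with weight 2. Add the arcs $(s,h)$, $(h,a_i)$ and $(c_i,h)$, with weight 1.

Paying 1 to $s$ and to each $a_i$ activates all vertices. The partition $\{s\},\{h\},T_1,\dots,T_g$ has bound $g+1$. Hence $B^*=\mathrm{OPT}=g+1$.

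For each $\omega\in\{0,1\}^g$, define an integer solution of (1)–(2). Set $y_s=1$, and select $(s,h)$ and all arcs $(h,a_i)$. In addition:

- if $\omega_i=0$, select $(a_i,b_i),(a_i,c_i),(b_i,c_i)$ and set $y_{a_i}=1$;
- if $\omega_i=1$, select $(c_i,b_i),(c_i,a_i),(b_i,a_i),(c_i,h)$ and set $y_{c_i}=2$.

All other variables are zero. The selected arcs are acyclic. The variable of any arc with tail in $T_i$ determines $\omega_i$, and the remaining arc variables always equal 1.

Consider a leaf that contains the solution $\omega$. Let $J$ be the set of indices $i$ for which some arc with tail in $T_i$ is fixed there. The leaf contains exactly $2^{g-|J|}$ of our solutions. We show that both bounds at this leaf are at most $1+2|J|$.

For the hull relaxation, take the two solutions that agree with $\omega$ on $J$ and are respectively all 0 and all 1 outside $J$. Let $\mathbf z$ be the average of their arc vectors. It respects the fixings and is a convex combination of acyclic sets. Keep the incentives on $s$ and on the triples indexed by $J$, and set the others to zero. Each vertex of an unindexed triple has two entering arcs of weight 2, each with value $1/2$. Its hull condition holds because either arc alone activates it. The conditions at the other vertices hold in both solutions. The cost is at most $1+2|J|$.

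For $L(G')$, the component $\{s\}$ contributes 1. The component of $h$ contains every unindexed triple, and it contributes 0 because the arc $(s,h)$ survives. Every other component lies inside one triple $T_i$ with $i\in J$. In that triple, either $a_i$ or $c_i$ has surviving arcs of weight 2 to the other two vertices. Only the component containing this vertex can contribute, and it contributes at most 2.

Closing the leaf thus requires $1+2|J|>g$, that is, $|J|\ge g/2$. Each leaf contains at most $2^{g/2}$ of the $2^g$ solutions, and the claim follows. □

On the same instances with $\alpha<1$, the partition used in the proof gives $K(\pi)\ge(\kappa-1)/3$, while the smallest threshold is 1. Theorem 3 can therefore improve the bound of Melo et al. by a factor of order $n$ for any fixed $\alpha<1$.

## 7 CONCLUSION

For full adoption, the best contraction can be found with minimum cuts. For completion bounds and for partial adoption, finding the best partition is hard, but its strength is still available in polynomial time: fully in the first case, and up to a factor $1-\varepsilon$ in the second.

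These results are theoretical, and we report no experiments. Theorems 3 and 5 rely on the ellipsoid method. For general networks, our guarantees compare the new bounds with partition bounds and give no approximation ratio for the LCIP. We also do not claim to dominate the inequalities of Fischetti et al. (2018), which use exponentially many variables, or the exact optimum of the weighted problem of Melo et al. (2023).

Two questions remain. Can the loss of $\varepsilon$ be removed for partial adoption? Can one polynomial-time bound capture the completion bounds when $\alpha<1$?
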